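# When Does Averaging Improve on Selection? Sharp Comparisons for Nested Models and Ordered Linear Smoothers

Claude

*Autonomous unpublished manuscript*

## Abstract

We compare the oracle risks of model selection (MS) and model averaging (MA) under fixed design and squared loss. The candidates form any ordered family of linear smoothers, a class that includes nested least squares, ridge regression, smoothing splines and gradient flow. For every mean and error covariance, the relative gain of MA lies between $\rho$ and $\min(1/2,2\sqrt\rho)$, where $\rho$ is the explicit gain from mixing the best candidate with one other. This gives a necessary and sufficient condition for a substantial gain. For nested least squares we find the exact largest gain at each $\rho\le1/4$. For smooth filters with a log-concave profile, tuned over a continuum, and under regularity conditions on the noise and signal, the gain becomes negligible at a finite polynomial rate of signal decay, which we determine. Finally, using only $K$ candidates costs a worst-case factor $1+\{\pi^2/12+o(1)\}K^{-2}$.

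*Some key words:* Model averaging, model selection, ordered linear smoother, phase transition, risk comparison, total positivity.

## 1 Introduction

Given several estimators of a regression mean, one may select one or take a convex combination. Procedures that asymptotically match the corresponding oracle exist for both MS (Li, 1987) and MA (Hansen, 2007). The value of averaging therefore depends on the distance between the two oracles.

Peng and Yang (2022) studied this distance for orthonormal series. Xu and Zhang (2025) extended their results to nested linear models with grouped predictors and correlated errors. They assume ordered importance indices, bounded group sizes and a well-conditioned error covariance, among other conditions. Their main result is a dichotomy. With enough candidates, MA removes a fixed fraction of the MS risk when the indices decay slowly, for example at any summable polynomial rate. The fraction vanishes when they decay fast, for example exponentially. It never exceeds one half.

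Two recent papers go further. G. Cui and Yang (2026) give necessary and sufficient conditions for a substantial gain, for the complete nested collection in any fixed order with homoscedastic errors. B. Cui and Yang (2026) prove the sharp bound of one half without ordered coefficients. They also treat non-nested homoscedastic least squares, by summing gains along a reoptimization path under two assumptions on that path.

These results concern projections. Ridge regression, splines and early stopping belong instead to the ordered linear smoothers of Kneip (1994). Aggregation results for this class, such as Chernousova et al. (2013) and Bellec and Yang (2019), take the best single smoother as their benchmark. We compare that benchmark with the best average. Our contributions are as follows.

(i) We characterize a substantial gain for every ordered family, with no condition on the mean, covariance, group sizes or number of candidates (Theorems 1 and 2). For nested least squares, the characterization takes the form of a sharp finite-sample inequality.

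(ii) We locate the boundary between slow and fast decay. The negligible-gain half of the dichotomy extends to all totally positive smoothing paths (Theorem 3). The other half changes. Under Assumptions 1–3 below, each smooth log-concave filter has a finite critical exponent (Theorem 4), which we compute for ridge regression and gradient flow.

(iii) We find the worst-case cost of averaging only $K$ candidates, including its leading constant (Theorem 5). Its order is $K^{-2}$, whereas the weight-grid bound of Xu and Zhang gives $K^{-1}$.

Section 2 states the setting and questions, and Sections 3 and 4 answer them. Section 5 gives two examples and Section 6 concludes. Proofs are in the Appendix.

## 2 Model Setting and Questions

Let $y=\mu+\varepsilon\in\mathbb R^n$, where $\mu$ is nonrandom, $E\varepsilon=0$ and $\operatorname{Cov}(\varepsilon)=\Omega$ is positive semidefinite. Let $Q_1,\dots,Q_q$ be mutually orthogonal projection matrices with $\sum_jQ_j\mu=\mu$. Put
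$$a_j=\|Q_j\mu\|^2,\qquad v_j=\operatorname{tr}(Q_j\Omega),\qquad c_j=a_j+v_j,\qquad \|x\|_c^2=\sum_jc_jx_j^2 .$$
A *filter* $f\in[0,1]^q$ defines the estimator $\hat\mu(f)=\sum_jf_jQ_jy$. Its risk is
$$R(f)=E\|\hat\mu(f)-\mu\|^2=B(f)+V(f),\qquad B(f)=\sum_ja_j(1-f_j)^2,\quad V(f)=\sum_jv_jf_j^2 .$$

An *ordered family* is a nonempty compact set $\mathcal F\subset[0,1]^q$ in which any two filters are comparable coordinatewise. Every compact, totally ordered family of commuting symmetric matrices between $0$ and $I$ has this form.

For nested models with hat matrices $P_1,\dots,P_q$ and $P_0=0$, take $Q_j=P_j-P_{j-1}$. Model $m$ is then the filter $e^m$ with $e^m_j=1\{j\le m\}$. When $v_j>0$, the importance index of Xu and Zhang is $\theta_j=a_j/(nv_j)$.

Define
$$R^{MS}=\min_{\mathcal F}R,\qquad R^{MA}=\min_{\operatorname{conv}\mathcal F}R,\qquad \Delta=R^{MS}-R^{MA},\qquad g=\Delta/R^{MS},$$
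where we exclude the trivial case $R^{MS}=0$. All these objects may depend on $n$. The gain is *substantial* if $\liminf g>0$ and *negligible* if $g\to0$. We ask four questions.

- **Q1.** How large can $g$ be?
- **Q2.** Exactly when is the gain substantial, and when is it negligible?
- **Q3.** How does the answer depend on the smoother and on the decay of $\theta_j$?
- **Q4.** How much is lost by restricting the weights to a grid, or to $K$ candidates?

## 3 Comparisons of MS and MA

### 3.1 Arbitrary Ordered Families

**Theorem 1 (Answer to Q1).** *For any ordered family, every oracle average $\sum_mw_mf^m$ of candidates $f^m$ satisfies $\sum_mw_mR(f^m)\le2R^{MA}$. In particular, $g\le1/2$.*

**Remark 1.** Neither ordering nor commutativity can be dropped. Take $\Omega=0$. If all $a_j=1$, the $q$ filters that each delete one coordinate have risk $1$, and their mean has risk $1/q$.

Next let $\mu=(1,0)^\top$, $x=(\epsilon,-1)^\top$, $z=(2\epsilon,1)^\top$, $S_2=I-xx^\top/3$ and $S_1=S_2-zz^\top/3$. For small $\epsilon$ we have $0\preceq S_1\preceq S_2\preceq I$. Both risks exceed $\epsilon^2/9$, while the equally weighted average has risk $\epsilon^4$.

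Fix any minimizer $f^*$ of $R$ over $\mathcal F$, and set
$$G(f)=\sum_j\{a_j(1-f_j^*)-v_jf_j^*\}(f_j-f_j^*),\qquad D(f)=\|f-f^*\|_c^2 .$$
Then
$$R\{(1-w)f^*+wf\}=R^{MS}-2wG(f)+w^2D(f).\tag{3.1}$$
For $f\in\mathcal F$, taking $w=1$ shows that $G(f)\le D(f)/2$. The best relative gain from mixing $f^*$ with one other candidate is therefore
$$\rho=\sup_{f\in\mathcal F}\frac{\max\{G(f),0\}^2}{D(f)R^{MS}},\qquad 0/0:=0 .$$
This two-estimator calculation goes back to Bates and Granger (1969), and it is the first step of the path of B. Cui and Yang (2026). For ordered families, that step alone decides Q2.

**Theorem 2 (Answer to Q2).**

(i) *For any ordered family,*
$$\rho\le g\le2\sqrt\rho .$$
*Thus the gain is substantial if and only if $\liminf\rho>0$, and negligible if and only if $\rho\to0$. The lower bound is attained, and there are problems with $\rho\to0$ and $g\sim2\sqrt\rho$.*

(ii) *Suppose that $\mathcal F\subset\{e^0,\dots,e^q\}$. Write $B_m'=|B(e^m)-B(f^*)|$ and $V_m'=|V(e^m)-V(f^*)|$. Then*
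$$\rho=\max_{e^m\in\mathcal F}\frac{\min(B_m',V_m')^2}{(B_m'+V_m')R^{MS}},$$
*and if $0<\rho\le1/4$,*
$$g\le\rho\Big(2+\log\frac1{4\rho}\Big).\tag{3.2}$$
*For each such $\rho$, the right side is the supremum of $g$ over all nested problems with that value of $\rho$.*

For nested models, then, the gain is substantial exactly when some candidate of risk $O(R^{MS})$ lowers the squared bias or the variance of $f^*$ by a fixed fraction of $R^{MS}$. This covers the settings of Xu and Zhang (2025, Theorems 3 and 4) and G. Cui and Yang (2026), without their assumptions.

### 3.2 A Comparison with Nested Least Squares

In Sections 3.2 and 3.3, all $v_j>0$. Let $\xi_j=n\theta_j/(1+n\theta_j)$, so that
$$R(f)=R(\xi)+\|f-\xi\|_c^2.\tag{3.3}$$
Call $\mathcal F=\{f(s):s\in[-\infty,\infty]\}$ a *totally positive path* if $f_j(s)=\int_{-\infty}^sp_j$ for probability densities $p_j$ satisfying
$$p_j(x)p_k(x')\ge p_j(x')p_k(x)\qquad(j<k,\ x<x').\tag{3.4}$$
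Increasing translates of a log-concave density satisfy (3.4). For $\lambda_1\ge\dots\ge\lambda_q>0$, examples are ridge regression, $f_j(s)=\lambda_j/(\lambda_j+e^{-s})$, and gradient flow, $f_j(s)=1-\exp(-e^s\lambda_j)$.

Let $\Delta^{LS}$ and $g^{LS}$ be the gains of $\{e^0,\dots,e^q\}$ for the same $\mu$ and $\Omega$.

**Theorem 3 (First answer to Q3).** *Let $\mathcal F$ be a totally positive path.*

(i) *If $f_j(s_j)=\xi_j$ for some $s_1\ge\dots\ge s_q$, then $\Delta=0$.*

(ii) *If $\theta_j$ is nonincreasing, then $\Delta\le\Delta^{LS}$.*

(iii) *For arbitrary $\theta_j$, we have $g\le6\sqrt{g^{LS}}$.*

By (iii), any condition that makes the gain of the full nested family negligible does so for every totally positive path.

To illustrate (i), let $\mu=X\beta$ and $\Omega=\sigma^2I$. Let $u_j$ be unit eigenvectors of $X^\top X$ with eigenvalues $\lambda_j$. For ridge regression, $e^{s_j}=(u_j^\top\beta)^2/\sigma^2$. Hence, if $|u_j^\top\beta|$ is nonincreasing, no average of ridge estimators improves on the best single penalty.

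### 3.3 The Critical Decay Rate

**Assumption 1.** $\mathcal F=\{(\phi(j/t))_{j\le q}:t\in[0,\infty]\}$, where $\phi(y)=\int_{\log y}^\infty p(x)\,dx$ is integrable on $(0,\infty)$ and $p$ is a fixed continuous log-concave density on $\mathbb R$.

**Assumption 2.** The $v_j$ are uniformly bounded, and $l_n^{-1}\sum_{j\le l_n}v_j\to\sigma^2>0$ for every integer sequence $l_n\to\infty$ with $l_n\le q$.

**Assumption 3.** An oracle tuning parameter $t_n$ satisfies $t_n\to\infty$ and $t_n/q\to0$. For a fixed $j_0$, we have $\theta_{j_0}>0$ and $\max_{j\le j_0}\theta_j=O(\theta_{j_0})$.

Let $r_0\in(0,\infty]$ be the limiting slope of $\log p$ at $-\infty$, with $r_0=\infty$ if $p$ vanishes on a left half-line. Put $\bar\alpha=r_0+1/2$. For $1/2<\alpha<\bar\alpha$ and $t>0$, define
$$U(t)=\int_0^\infty\phi(y)\phi(y/t)\,dy,\qquad Z_\alpha(t)=\int_0^\infty y^{-2\alpha}\{1-\phi(y)\}\{1-\phi(y/t)\}\,dy,$$
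$$h_\alpha(t)=\frac{U(t)}{U(1)}-1+\frac1{2\alpha-1}\Big\{\frac{Z_\alpha(t)}{Z_\alpha(1)}-1\Big\}.$$
The *critical exponent* of the filter is
$$\alpha_c=\sup\{\alpha\in(1/2,\bar\alpha):h_\alpha(t)<0\text{ for some }t>0\}.$$

**Condition S (Slow decay).** For some constants $1/2<\alpha'\le\alpha<\alpha_c$, the sequence $j^{2\alpha}\theta_j$ is nondecreasing and $j^{2\alpha'}\theta_j$ is nonincreasing on $j\ge j_0$.

**Condition F (Fast decay).** The sequence $j^{2\alpha_c}\theta_j$ is nonincreasing on $j\ge j_0$.

**Theorem 4 (Second answer to Q3).** *Under Assumption 1, $1/2<\alpha_c<\infty$. Under Assumptions 1–3, Condition S implies $\Delta\asymp R^{MS}$, and Condition F implies $\Delta=o(R^{MS})$.*

In particular, under these assumptions the gain for $\theta_j=j^{-2\alpha}$, $\alpha>1/2$, is substantial if and only if $\alpha<\alpha_c$. For nested least squares with enough candidates, it is substantial for every $\alpha>1/2$. That conclusion thus fails for every filter satisfying Assumption 1.

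## 4 Comparisons of MAs with Different Weight Sets

Let $R^{[N]}$ be the smallest risk of an average whose weights are multiples of $1/N$. Let $R^{(K)}$ be the smallest risk of an average of at most $K$ candidates. Both equal $R^{MS}$ when $N=K=1$.

**Theorem 5 (Answer to Q4).** *For any ordered family,*
$$R^{[N]}\le\frac{2N}{2N-1}R^{MA},\qquad R^{(K)}\le\Big(1+\sin^2\frac\pi{2K}\Big)R^{MA}.$$
*The first constant is attained. The supremum $C_K$ of $R^{(K)}/R^{MA}$ over all problems satisfies*
$$\frac{2K+2}\pi\tan\frac\pi{2K+2}\le C_K\le1+\frac{\pi^2}{12K^2}+O(K^{-5/2}).$$
*Hence $K^2(C_K-1)\to\pi^2/12$. The lower bound holds already for nested least squares with $\Omega=I$.*

For example, five suitably chosen candidates always come within 10% of the MA oracle.

## 5 Two Examples

In both examples, $v_j=\sigma^2$, $q\asymp n$, $\theta_j=j^{-2\alpha}$ with $\alpha>1/2$, and $\lambda_j=j^{-r}$ with $r>1$. Assumptions 1–3 then hold.

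**Example 5.1 (Ridge regression).** For $\phi(y)=1/(1+y^r)$, the critical exponent is $\alpha_c=r/2$. Let $J(z)=\Gamma(1+z)\Gamma(2-z)$ and $d=1/(2\alpha)$. If $\alpha<r/2$, then
$$\frac{R^{MA}}{R^{MS}}\to\frac{J(d)}{J(1/r)^{1-d}\,J\{(2\alpha-1)/r\}^{d}}<1.\tag{5.1}$$
If $\alpha\ge r/2$, then $R^{MA}=R^{MS}$ for every $n$. For the cubic-spline filter, $r=4$, the limit is $2\sqrt2/3$ at $\alpha=1$, and the gain disappears at $\alpha=2$.

**Example 5.2 (Gradient flow).** For $\phi(y)=1-\exp(-y^{-r})$, the critical exponent is the unique root above $1/2$ of
$$2\alpha_c-1=r\log_2(2\alpha_c).$$
When $r=2$, this gives $\alpha_c\approx3.16$, compared with $\alpha_c=1$ for ridge regression.

## 6 Conclusion

For any ordered family, mixing the best candidate with one other reveals whether MA has a substantial advantage. The decay rate at which that advantage ends depends on the smoother. Our results concern oracle risks and do not address the cost of estimating weights. Theorems 1, 2 and 5 allow any finite ordered candidate set. Theorems 3 and 4 use the whole path, since on a coarse grid averaging can also gain by interpolation.

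## Appendix

Throughout, $\bar f=\sum_{m=1}^Mw_mf^m$ is an oracle average with all $w_m>0$ and $f^1\le\dots\le f^M$. It exists because $\operatorname{conv}\mathcal F$ is compact. Put $d^+=f^M-\bar f$ and $d^-=\bar f-f^1$.

### A.1 Proof of Theorem 1

**Lemma 1.** *For $f\in\operatorname{conv}\mathcal F$, we have $R(f)\ge R^{MA}+\|f-\bar f\|_c^2$, with equality if $f$ is an average of $f^1,\dots,f^M$. Moreover,*
$$\sum_mw_m\|f^m-\bar f\|_c^2\le\sum_jc_jd_j^+d_j^-\le R^{MA}.\tag{A.1}$$

*Proof.* Let $z_j=v_j\bar f_j-a_j(1-\bar f_j)$. Then
$$R(f)=R^{MA}+2z^\top(f-\bar f)+\|f-\bar f\|_c^2 .$$
By optimality, $z^\top(f-\bar f)\ge0$ on $\operatorname{conv}\mathcal F$. Its values at the $f^m$ have weighted mean zero, so they all vanish. This proves the first claim and gives $z^\top d^+=z^\top d^-=0$.

Since $0\le d_j^+\le1-\bar f_j$ and $0\le d_j^-\le\bar f_j$,
$$\begin{aligned}\sum_jc_jd_j^+d_j^-&\le\sum_ja_j(1-\bar f_j)d_j^-+\sum_jv_j\bar f_jd_j^+\\&=\sum_jv_j\bar f_jd_j^-+\sum_ja_j(1-\bar f_j)d_j^+\le V(\bar f)+B(\bar f).\end{aligned}$$
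The first inequality in (A.1) is the variance bound of Bhatia and Davis (2000). It follows by expanding $\sum_mw_m(f_j^M-f_j^m)(f_j^m-f_j^1)\ge0$. ∎

Theorem 1 follows from (A.1) and the identity $\sum_mw_mR(f^m)=R^{MA}+\sum_mw_m\|f^m-\bar f\|_c^2$. ∎

### A.2 Proof of Theorem 2

**(i)** The lower bound follows from (3.1), with equality for families of two candidates. By Lemma 1, $D(\bar f)\le\Delta$ and
$$\sum_mw_mD(f^m)=D(\bar f)+\sum_mw_m\|f^m-\bar f\|_c^2\le\Delta+R^{MA}=R^{MS}.$$
Since $G$ is affine,
$$\Delta=2G(\bar f)-D(\bar f)\le2\sum_mw_mG(f^m)\le2\sqrt{\rho R^{MS}}\sum_mw_m\sqrt{D(f^m)}\le2\sqrt\rho\,R^{MS}.\tag{A.2}$$

For sharpness, take $a=(3/4,1/4)$, $v=(1/4,3/4)$ and
$$\mathcal F=\{(0,0),\ (1/2-\epsilon,1/2+\epsilon),\ (1,1)\}.$$
For small $\epsilon>0$, we have $R^{MS}=1/2+\epsilon+2\epsilon^2$ and $R^{MA}=1/2$. Both outer filters have $G=2\epsilon(1/4+\epsilon)$ and $D=1/2+2\epsilon^2$. Thus $\rho\sim\epsilon^2$ and $g\sim2\epsilon$.

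**(ii)** Write $f^*=e^{m^*}$. Then $D(e^m)=B_m'+V_m'$, while $G(e^m)$ equals $B_m'$ for $m>m^*$ and $V_m'$ for $m<m^*$. Since $G\le D/2$, the formula for $\rho$ follows.

Decomposing $2G(\bar f)-D(\bar f)$ into level sets gives
$$\Delta=2\int_0^1\sum_{j>m^*:\ \bar f_j>u}(a_j-uc_j)\,du+2\int_0^1\sum_{j\le m^*:\ 1-\bar f_j>u}(v_j-uc_j)\,du.\tag{A.3}$$
The sequence $\bar f_j$ is nonincreasing and drops only at candidate models. Each inner sum therefore equals $G(e^m)-uD(e^m)$ for a candidate $e^m$.

Put $\delta=\rho R^{MS}$ and $x=G(e^m)\ge0$. Then $D(e^m)\ge\max(2x,x^2/\delta)$. Also $x\le B(f^*)$ in the first integral and $x\le V(f^*)$ in the second. Hence $\Delta\le\Psi\{B(f^*)\}+\Psi\{V(f^*)\}$, where
$$\Psi(b)=2\int_0^1\max_{0\le x\le b}\{x-u\max(2x,x^2/\delta)\}\,du .$$
A maximizer is $x(u)=\min[b,\max\{2\delta,\delta/(2u)\}]$ for $u<1/2$, and $0$ otherwise. Integration gives
$$\Psi(b)=\begin{cases}b/2,&b\le2\delta,\\ \delta+(\delta/2)\log\{b/(2\delta)\},&b\ge2\delta.\end{cases}$$
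This function is concave, so $\Delta\le2\Psi(R^{MS}/2)$, which is (3.2).

For sharpness, fix $\delta\in(0,1/4]$ and a finite grid in $[2\delta,1/2]$. Take a central model with $(B,V)=(1/2,1/2)$. For each grid point $x$, add a model with
$$(B,V)=(1/2-x,\ 1/2+x^2/\delta-x),$$
and another with the two coordinates exchanged. Along this list $B$ decreases as $V$ increases, so it is realized by nested coordinate projections and a diagonal $\Omega$. The central model is an oracle, $R^{MS}=1$ and $\rho=\delta$.

Draw $u$ uniformly from $(0,1/2)$ and choose either side with probability $1/2$. On that side, take the model whose grid point is nearest to $x(u)$, computed with $b=1/2$. Use the resulting probabilities as weights. Since $x(u)$ is nonincreasing, the level sets in (A.3) for this average are these same models, for almost every $u<1/2$. Its gain tends to $2\Psi(1/2)$ as the grid is refined. ∎

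### A.3 Proof of Theorem 3

We use a single-crossing argument from total positivity (Karlin, 1968). Write $\bar f_j=\int\gamma p_j$, where $0\le\gamma\le1$ does not depend on $j$. Then $f_j(s)-\bar f_j=A_j-N_j$, with
$$A_j=\int_{-\infty}^s(1-\gamma)p_j,\qquad N_j=\int_s^\infty\gamma p_j .$$
By (3.4), $A_jN_k\ge N_jA_k$ for $j<k$. Consequently,
$$\text{no }s\text{ and }j<k\text{ satisfy both }f_j(s)<\bar f_j\text{ and }f_k(s)>\bar f_k.\tag{A.4}$$

**(i)** Let $I_j$ be the set of $s$ for which $f_j(s)$ lies between $\bar f_j$ and $\xi_j$. It is a closed interval containing $s_j$. If $I_j$ and $I_k$ were disjoint for some $j<k$, then $I_k$ would lie to the left of $I_j$, and a point between them would contradict (A.4). The intervals thus meet pairwise and have a common point $s$. By (3.3), $R\{f(s)\}\le R(\bar f)$.

**(ii)** Let $e^m$ be an oracle of the nested family. Consider the closed sets
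$$\{s:f_j(s)\ge\bar f_j\text{ for all }j\le m\},\qquad\{s:f_j(s)\le\bar f_j\text{ for all }j>m\}.$$
They contain $\infty$ and $-\infty$, respectively, and they cover $[-\infty,\infty]$ by (A.4). By connectedness they share a point $s$. Each $f_j(s)$ then lies between $\bar f_j$ and $e_j^m$, so
$$\{f_j(s)-\xi_j\}^2\le(\bar f_j-\xi_j)^2+(e_j^m-\xi_j)^2 .$$
Hence $\Delta\le R(e^m)-R(\xi)$. If $\theta_j$ is nonincreasing, then $\xi$ is an average of $e^0,\dots,e^q$, and this bound equals $\Delta^{LS}$.

**(iii)** The point $s$ in (ii) exists without any ordering of $\theta_j$. Let $G_0$ and $D_0$ be the functions $G$ and $D$ based at $e^m$, and put $L=G_0(\bar f)$. We have $G_0\ge0$ on $[0,1]^q$ and $D_0\{f(s)\}\le D_0(\bar f)$. Thus (3.1) gives $\Delta\le2L$.

Integrating (3.4) over $x\le s<x'$ shows that every filter on the path is nonincreasing in $j$. So $\bar f$ is an average of nested models, and
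$$2wL-w^2D_0(\bar f)\le\Delta^{LS}\qquad(0\le w\le1).$$
If $L\ge D_0(\bar f)$, taking $w=1$ gives $L\le\Delta^{LS}$. Otherwise, $w=L/D_0(\bar f)$ gives
$$L^2\le\Delta^{LS}D_0(\bar f)=\Delta^{LS}\{R^{MA}-R(e^m)+2L\},$$
so $(L-\Delta^{LS})^2\le\Delta^{LS}R^{MA}$. In both cases, $\Delta\le2\Delta^{LS}+2\sqrt{\Delta^{LS}R^{MA}}$.

Theorem 1 for the nested family gives $R(e^m)\le2R(\bar f)$ and $g^{LS}\le1/2$. Hence $g\le4g^{LS}+2\sqrt{2g^{LS}}\le6\sqrt{g^{LS}}$. ∎

### A.4 Two Lemmas for Theorem 4

Write $F(x)=\phi(e^x)$, $\bar F=1-F$, and
$$H_s(x)=F(x-s)-F(x)=\int_0^sp(x-z)\,dz .$$
By log-concavity and Assumption 1, $p$ is bounded, and $p$ and $F$ are $O(e^{-(1+\epsilon)x})$ at $+\infty$ for some $\epsilon>0$. At $-\infty$, both $p$ and $\bar F$ are $O(e^{rx})$ for every $r<r_0$. For a measure $\pi$, define $\langle\pi\rangle_s=\int H_s\,d\pi/\int p\,d\pi$.

**Lemma 2.** *If $\omega\ge0$ is nonincreasing, then $\langle\omega\pi\rangle_s\le\langle\pi\rangle_s$, provided the integrals are finite and the denominators positive. The inequality reverses for nondecreasing $\omega$.*

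*Proof.* For $x<x'$, log-concavity gives $p(x-z)p(x')\le p(x'-z)p(x)$ when $z>0$, and the reverse when $z<0$. So, for either sign of $s$,
$$H_s(x)p(x')\le H_s(x')p(x).\tag{A.5}$$
Now integrate $\{\omega(x)-\omega(x')\}\{H_s(x)p(x')-H_s(x')p(x)\}\le0$ against $\pi\otimes\pi$. ∎

Set $u(s)=\langle Fe^x\,dx\rangle_s$ and $b_\alpha(s)=\langle\bar Fe^{(1-2\alpha)x}\,dx\rangle_s$. Integration by parts shows that the denominators are $U(1)/2$ and $(2\alpha-1)Z_\alpha(1)/2$. Hence
$$2h_\alpha(e^s)=u(s)-b_\alpha(s).$$
The function $u$ is finite, continuous and nondecreasing on $[-\infty,\infty]$, with $u(-\infty)=-2$. For $s>-\infty$, $b_\alpha(s)$ is continuous in $\alpha$ by dominated convergence, and nonincreasing in $\alpha$ by Lemma 2.

**Lemma 3.** *We have $1/2<\alpha_c<\infty$. If $1/2<\alpha<\alpha_c$, then $b_\alpha(s)>u(s)$ for some finite $s$. Moreover,*
$$\inf_{1/2<\alpha<\alpha_c}b_\alpha(s)\le u(s)\qquad(-\infty<s\le\infty).\tag{A.6}$$

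*Proof.* We have $h_\alpha(\infty)=\int\phi/\int\phi^2-1-1/(2\alpha-1)$, which is negative for $\alpha$ near $1/2$. So $\alpha_c>1/2$. The second claim follows from monotonicity in $\alpha$.

*Finiteness.* Only $r_0=\infty$ needs proof. We use the theorem of Prékopa (1973) that marginals of log-concave functions are log-concave. It shows that $F$ and $\bar F$ are log-concave, and then that the derivatives $u'$ and $b_\alpha'$ in $s$ are log-concave. Both derivatives equal $1$ at $0$.

Choose a small $\ell>0$ such that $u'(\ell)>0$ and $p(x+\ell)/p(x)\to\infty$ at the left end of the support of $p$. If that end is finite, this is possible by continuity of $p$. Otherwise it follows from $r_0=\infty$. As $\alpha\to\infty$, the probability measure proportional to $p\bar Fe^{(1-2\alpha)x}dx$ concentrates at that end. Therefore
$$A:=\ell^{-1}\log b_\alpha'(-\ell)\to\infty .$$
Put $A_0=-\ell^{-1}\log u'(\ell)$. By log-concavity:

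- $b_\alpha'(s)\ge e^{-As}$ on $[-\ell,0]$, and $b_\alpha'(s)\le e^{-As}$ on $[0,\infty)$;
- $u'(s)\le e^{-A_0s}$ on $[-\ell,0]$, and $u'(s)\ge e^{-A_0s}$ on $[0,\ell]$.

For large $\alpha$, integration from $0$ gives $b_\alpha\le u$ on $[-\ell,\ell]$. For $s>\ell$, we get $b_\alpha(s)\le1/A\le u(\ell)\le u(s)$. For $s<-\ell$, we get $b_\alpha(s)\le-(e^{A\ell}-1)/A\le-2\le u(s)$. Thus $\alpha_c<\infty$.

*Proof of (A.6).* If $\alpha_c<\bar\alpha$, then $b_\alpha\le u$ for $\alpha_c<\alpha<\bar\alpha$, and continuity in $\alpha$ suffices.

Otherwise $\alpha_c=\bar\alpha<\infty$. Then $p(x)e^{-r_0x}$ is nonincreasing, so the denominator of $b_\alpha$ diverges as $\alpha\uparrow\bar\alpha$. Fix $x'$ with $p(x')>0$. The contributions of $(x',\infty)$ to the numerator and denominator stay bounded. By (A.5),
$$\inf_\alpha b_\alpha(s)\le H_s(x')/p(x').$$
In this case $p>0$ wherever $F>0$. Averaging over $x'$ with weight $p(x')F(x')e^{x'}$ gives (A.6). ∎

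### A.5 Proof of Theorem 4

Suppose that $k$ is continuous and $|k(y)|\le C\min(y^{-1+\epsilon},y^{-1-\epsilon})$, with $0<\epsilon<1$. Then
$$t_n^{-1}\sum_{j\le q}v_jk(j/t_n)\to\sigma^2\int_0^\infty k(y)\,dy.\tag{A.7}$$
Indeed, Assumptions 2 and 3 give convergence on compact subintervals of $(0,\infty)$. The bounded $v_j$ and the decreasing integrable envelope control both tails. Any fixed number of initial terms contributes $o(1)$.

Let $x_j=\log(j/t_n)$. Since $t_n$ is an interior minimizer,
$$\Lambda_n:=\sum_ja_j\bar F(x_j)p(x_j)=\sum_jv_jF(x_j)p(x_j)\sim\sigma^2t_nU(1)/2 .$$
Also $V(f^*)\sim2\Lambda_n$. Let $f^{(s)}$ be the filter with parameter $t_ne^s$. Then
$$G(f^{(s)})=\Lambda_n\{b_n(s)-u_n(s)\},\tag{A.8}$$
where
$$b_n(s)=\Big\langle\sum_ja_j\bar F(x_j)\delta_{x_j}\Big\rangle_s,\qquad u_n(s)=\Big\langle\sum_jv_jF(x_j)\delta_{x_j}\Big\rangle_s .$$
Both functions are nondecreasing. By (A.7), $u_n\to u$ pointwise on $[-\infty,\infty]$.

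For $\alpha\in(1/2,\bar\alpha)$, define $\theta_j^0=j^{-2\alpha}$ for $j\ge j_0$ and $\theta_j^0=j_0^{-2\alpha}\theta_j/\theta_{j_0}$ for $j<j_0$. With $\theta^0$ in place of $\theta$, (A.7) shows that the ratio defining $b_n(s)$ tends to $b_\alpha(s)$ for $s>-\infty$. Moreover, $\theta_j=\omega_j\theta_j^0$, where $\omega_j=j^{2\alpha}\theta_j$ for $j\ge j_0$ and $\omega_j=\omega_{j_0}$ otherwise. Lemma 2 yields
$$\begin{aligned}\limsup_n b_n(s)&\le b_\alpha(s)&&\text{if }j^{2\alpha}\theta_j\text{ is nonincreasing on }j\ge j_0,\\ \liminf_n b_n(s)&\ge b_\alpha(s)&&\text{if it is nondecreasing on }j\ge j_0.\end{aligned}\tag{A.9}$$

**Under Condition F.** The first line of (A.9) applies to every $\alpha<\alpha_c$. By (A.6), $\limsup b_n(s)\le u(s)$ for $s>-\infty$.

Choose $-\infty=s_0<\dots<s_L=\infty$ so that each increment of $u$ is at most $\epsilon$. On $[s_{i-1},s_i]$, we have $b_n-u_n\le b_n(s_i)-u_n(s_{i-1})$. Hence $\limsup_n\sup_s(b_n-u_n)\le\epsilon$ for every $\epsilon>0$. By (A.2) and (A.8),
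$$\Delta\le2\sup_sG(f^{(s)})=o(\Lambda_n)=o(R^{MS}).$$

**Under Condition S.** Applying (A.9) with $\alpha'$ gives $B(f^*)=\Lambda_nb_n(\infty)=O(t_n)$. Thus $R^{MS}\asymp t_n$. By Lemma 3 and the second line of (A.9), there is a fixed finite $s$ with $\liminf G(f^{(s)})/t_n>0$.

Since $D(f^{(s)})\le2R(f^{(s)})+2R^{MS}$, Theorem 2 reduces the claim to $R(f^{(s)})=O(t_n)$. The variance has this order by (A.7).

For the bias, choose $y_1$ with $\phi(y_1)\le1/2$, and put $l=\lceil y_1t_n\rceil$ and $\zeta=n\theta_ll^{2\alpha}$. The terms of $B(f^{(s)})$ with $j\ge l$ total at most $4B(f^*)$. By Condition S and Assumption 2,
$$B(f^*)\ge\frac\zeta4\sum_{l\le j\le2l}v_jj^{-2\alpha}\asymp\zeta t_n^{1-2\alpha}.$$
For $j<l$, Condition S and Assumption 3 give $n\theta_j\le C\zeta j^{-2\alpha}$. Since $\alpha<\bar\alpha$, (A.7) bounds these terms in total by $O(\zeta t_n^{1-2\alpha})$. Therefore $B(f^{(s)})=O\{B(f^*)\}=O(t_n)$. ∎

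### A.6 Proof of Theorem 5

**Rounding.** Let $\mathcal C\subset[0,1]$ be a possibly random finite set containing $0$ and $1$. Let $T$ round to the nearest point of $\mathcal C$, with ties broken upward. Suppose that
$$E\{T(\gamma)-\gamma\}^2\le\kappa\,\gamma(1-\gamma)\qquad(0\le\gamma\le1).\tag{A.10}$$
Put $\gamma_m=\sum_{l\ge m}w_l$, with $\gamma_{M+1}=0$, and $d^m=f^m-f^{m-1}\ge0$ for $m\ge2$. Then
$$d^-=\sum_{m\ge2}\gamma_md^m,\qquad d^+=\sum_{m\ge2}(1-\gamma_m)d^m .$$
The weights $T(\gamma_m)-T(\gamma_{m+1})$ define an average $\tilde f$ of at most $|\mathcal C|-1$ candidates, and $\tilde f-\bar f=\sum_{m\ge2}\{T(\gamma_m)-\gamma_m\}d^m$. The Minkowski and Cauchy–Schwarz inequalities give
$$E(\tilde f_j-\bar f_j)^2\le\kappa\Big\{\sum_{m\ge2}\sqrt{\gamma_m(1-\gamma_m)}\,d_j^m\Big\}^2\le\kappa\,d_j^+d_j^- .$$
By Lemma 1, $ER(\tilde f)\le(1+\kappa)R^{MA}$.

**Upper bounds.** Between neighboring points of a fixed $\mathcal C$, the ratio $|T(\gamma)-\gamma|/\sqrt{\gamma(1-\gamma)}$ is largest at the midpoint, because the denominator is concave. So $\mathcal C=\{0,1/N,\dots,1\}$ gives $\kappa=1/(2N-1)$. The resulting bound is attained for $q=1$, $\mathcal F=\{0,1\}$, $a_1=1$ and $v_1=2N-1$.

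For $K$ candidates we use companding and a random shift, two standard devices in quantization (Gray and Neuhoff, 1998). Write $\gamma=(1-\cos\psi)/2$ with $\psi\in[0,\pi]$. For neighbors at angles $\psi\pm\delta$, the squared midpoint ratio is
$$\frac{\sin^2\psi\,\sin^2\delta}{1-\cos^2\psi\,\cos^2\delta}\le\sin^2\delta .$$
The angles $k\pi/K$, $0\le k\le K$, therefore give $\kappa=\sin^2\{\pi/(2K)\}$.

Next, for small $\eta$, take the angles in $[0,\pi]$ of a uniformly shifted lattice with spacing $\eta$. Add the angles $k\eta/2$ and $\pi-k\eta/2$ for $0\le k\le\lceil2\eta^{-1/2}\rceil$.

Within $\sqrt\eta$ of an endpoint, the squared ratio is at most $\sin^2(\eta/4)\le\eta^2/12$. Elsewhere, the nearest lattice angle is $\psi+W$ with $W$ uniform on $[-\eta/2,\eta/2]$, and
$$|\cos(\psi+W)-\cos\psi|\le|W|(\sin\psi+\eta/2).$$
So (A.10) holds with $\kappa=(\eta^2/12)\{1+O(\sqrt\eta)\}$. There are at most $\pi/\eta+O(\eta^{-1/2})$ angles. This is at most $K+1$ for a suitable $\eta=(\pi/K)\{1+O(K^{-1/2})\}$, which proves the upper bound on $C_K$.

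**Lower bound.** Take an integer $k\ge2$, $M=k^2$, $\Omega=I$, and $M+1$ groups of rank one. Let $a_j=k^2/\{j(j-1)\}$ for $2\le j\le M$, let $a_{M+1}=1$, and let $\mathcal F=\{e^1,\dots,e^M\}$. With $\psi_m=\arctan(m/k)$,
$$V(e^m)=k\tan\psi_m,\qquad B(e^m)=k\cot\psi_m .$$
An average has a constant filter between consecutive models $l<m$ in its support. Let $a$ and $v$ be the sums of $a_j$ and $v_j$ over that block. The block contributes at least
$$\frac{av}{a+v}=k\tan(\psi_m-\psi_l)$$
to the risk. The two outer blocks obey the same formula, with end angles $0$ and $\pi/2$. Convexity of the tangent gives $R^{(K)}\ge k(K+1)\tan\{\pi/(2K+2)\}$.

With all $M$ models, the block minima are attained together, since $a_j/c_j$ decreases on $2\le j\le M$. Every angular gap is at most $1/k$, so $R^{MA}/k\to\pi/2$ as $k\to\infty$. This proves the lower bound. The limit of $K^2(C_K-1)$ follows from $\tan x\ge x+x^3/3$. ∎

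### A.7 Proofs of the Results in Examples 5.1–5.2

The densities $p$ are logistic and Gumbel, so Assumption 1 holds. Assumption 2 is immediate. Letting $n\to\infty$ and then $t\to\infty$ shows that $R^{MS}=o(n)$. Along any subsequence, bounded $t_n$ would give squared bias of order $n$, and $t_n\ge cq$ would give variance of order $n$. This verifies Assumption 3.

**Example 5.1.** At $\alpha=r/2$, we have $\bar Fe^{(1-2\alpha)x}=Fe^x$, so $b_\alpha=u$. The logistic density is strictly log-concave. The proof of Lemma 2 then shows that $b_\alpha(s)$ is strictly decreasing in $\alpha$ for $s\ne0$. Hence $\alpha_c=r/2$. For $\alpha\ge r/2$, Theorem 3(i) applies with $e^{s_j}=nj^{r-2\alpha}$.

For $\alpha<r/2$, put $\nu=2\alpha/r<1$. We use the Stieltjes representation associated with the law of Lamperti (1958):
$$\frac1{1+z^\nu}=\int_0^\infty\frac1{1+z/\tau}\cdot\frac{\sin(\pi\nu)\,\tau^{\nu-1}}{\pi\{\tau^{2\nu}+2\tau^\nu\cos(\pi\nu)+1\}}\,d\tau\qquad(z\ge0).$$
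The second factor is a probability density. Taking $z=j^rn^{-1/\nu}$ shows that $\xi$ lies in the compact convex set $\operatorname{conv}\mathcal F$. Hence
$$R^{MA}=\sigma^2\sum_j\xi_j\sim\sigma^2n^dJ(d)/(1-d).$$
By (A.7), the risk at any $t\to\infty$ with $t=o(q)$ is asymptotic to $\sigma^2\{tU(1)+nt^{1-2\alpha}Z_\alpha(1)\}$. Beta integrals give $U(1)=J(1/r)$ and $(2\alpha-1)Z_\alpha(1)=J\{(2\alpha-1)/r\}$. Minimizing over $t$ gives the limit in (5.1). It is below $1$ by Theorem 4.

**Example 5.2.** Put $\tau=t^r$ and $\nu=2\alpha-1$. Gamma integrals give
$$h_\alpha(t)=h(\tau):=\frac{1+\tau^{1/r}-(1+\tau)^{1/r}}{2-2^{1/r}}-1+\frac{\{2/(1+\tau)\}^{\nu/r}-1}{\nu}.$$
Here $h(1)=h'(1)=0$, and $h'>0$ near $0$. With $z=1/(1+\tau)$, there are positive constants $C_1,C_2$ such that
$$(1+\tau)^{1+\nu/r}h'(\tau)=C_1z^{-(1+\nu)/r}\{(1-z)^{1/r-1}-1\}-C_2 .$$
The binomial series in braces has positive coefficients, so the right side is convex in $\log z$.

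If $h(0)\ge0$, then $h'$ is negative somewhere in $(0,1)$. By convexity its successive signs are $+,-,+$, with the last change at $1$. Hence $h\ge0$ everywhere.

Thus $h$ takes a negative value if and only if $h(0)=(2^{\nu/r}-1)/\nu-1<0$. This expression increases strictly in $\nu$, from $(\log2)/r-1<0$ to infinity. Its zero gives the stated equation. ∎
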